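# Composite Kernel Tests for Singular Models: When Is the Parametric Bootstrap Consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composite kernel test of Key, Gretton, Briol and Fernandez rejects a parametric family when its maximum mean discrepancy from the data is large. Their theory requires smooth densities, identifiability, an interior parameter and a non-singular Hessian. We obtain the null limit without these conditions for a class of models that includes unrestricted Gaussian mixtures and ReLU generators of any fixed architecture. As our main result, we show that, under a finite-information condition, the parametric bootstrap is consistent *if and only if* the tangent cone of the model is a linear space. The proof rests on a rigidity theorem for Gaussian measures that needs no convexity, compactness or finite dimension of the cone. The bootstrap is inconsistent for every overfitted Gaussian mixture and for a two-unit ReLU generator, and for polynomial models its type I error can be arbitrarily close to one. Drawing smaller bootstrap samples restores an asymptotically exact level.

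**Keywords:** bootstrap, hypothesis testing, kernel methods, minimum distance estimation, singular models

## 1 Introduction

Models in statistics and machine learning are often chosen to be larger than the data require. A mixture may have a spare component, and a generative network may have spare units. The parameter is then not identified, and the model need not look like a smooth surface near the true distribution. A goodness-of-fit test should keep its level in this situation, because the model is correct.

Given independent observations from $Q$, with empirical measure $Q_n$, we consider the hypotheses
$$H_0^C:\ Q\in\{P_\theta\}_{\theta\in\Theta}\qquad\text{and}\qquad H_1^C:\ Q\notin\{P_\theta\}_{\theta\in\Theta}.$$
Key et al. (2025) test them with the maximum mean discrepancy (MMD), through the statistic
$$\Delta_n=\inf_{\theta\in\Theta}n\,\mathrm{MMD}^2(P_\theta,Q_n).$$
They prove that $\Delta_n$ converges under $H_0^C$ to a weighted sum of $\chi^2$ variables, and that the parametric bootstrap estimates this limit consistently. They assume a compact convex $\Theta$, an identifiable family of $\mathcal C^3$ densities, an interior true parameter and a positive definite Hessian.

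Later work has extended the regular theory to asymptotically normal MMD statistics (Brück et al., 2023), the kernel Stein discrepancy (Brück et al., 2025) and general resampling schemes (Derumigny et al., 2025). The test of Wolfer and Alquier (2022) needs no regularity of the model, but is conservative. Loh (2026) allows a compact set of true parameters. His limit is built from first derivatives in $\theta$, and is only an upper bound unless a convexity, minorant or continuity condition holds.

We make three contributions.

1. We find the null limit of $\Delta_n$ at every member of every *tame* model. Tameness needs no densities, differentiability, identifiability or compactness, and it can be checked from the form of the model.
2. We give a geometric condition that is necessary and sufficient for consistency of the parametric bootstrap. Failure was known for convex cones and for particular non-convex examples (Andrews, 2000; Drton and Williams, 2011). Consistency had also been reduced to an invariance property of the limit (Beran, 1997; Tuvaandorj, 2026). We determine which cones have that property. To our knowledge, this is new even in finite dimensions.
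3. We deduce that an $m$-out-of-$n$ parametric bootstrap gives an asymptotically exact test at regular and singular points alike.

The paper is organised as follows. Section 2: we recall kernel embeddings and o-minimal structures. Section 3: we derive the null limit. Section 4: we analyse the two bootstraps. Section 5: we apply the results to three families of models. Section 6: we describe what the results do not cover. Section 7: we compare them with the theory of other tests. All proofs are in Appendix A.

## 2 Background

### 2.1 Kernel-based Discrepancies

Let $\mathcal X\subseteq\mathbb R^d$ be a Borel set, and let $K$ be a bounded continuous kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H$. Write $\kappa=\sup_xK(x,x)$ and $\mu_P=\int K(x,\cdot)P(dx)$, so that $\mathrm{MMD}(P,Q)=\|\mu_P-\mu_Q\|$. We abbreviate $\mu_{P_\theta}$ to $\mu_\theta$.

Let $E$ be the space of mean-zero functions in $L^2(Q)$, and define $A:E\to\mathcal H$ by
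$$As=\int s(x)K(x,\cdot)\,Q(dx).$$
Thus $As$ is the velocity of the embedding along a path with score $s$. The operator $A$ is Hilbert–Schmidt, with $A^*f=f-\int f\,dQ$, and it is injective when $K$ is characteristic. By the central limit theorem in $\mathcal H$,
$$G_n:=\sqrt n(\mu_{Q_n}-\mu_Q)\overset{\mathcal D}{\to}G,$$
where $G$ is centred Gaussian with covariance $AA^*$. The support of $G$ is $\mathcal H_0=\overline{A(E)}$.

### 2.2 Minimum Distance Estimation with Kernels

Let $\Theta\subseteq\mathbb R^p$ and let $\theta\mapsto P_\theta$ be measurable. A minimiser of the MMD need not exist or be unique. We therefore let $\hat\theta_n$ be any estimator with
$$\sqrt n\,\mathrm{MMD}(P_{\hat\theta_n},Q_n)\le\sqrt{\Delta_n}+o_p(1).$$

In the spirit of Pollard (1980), we call the model *regular at* $Q=P_{\theta_0}$ if the following hold:

- $\theta_0$ is an interior point of $\Theta$;
- $\theta\mapsto\mu_\theta$ has an injective Fréchet derivative at $\theta_0$;
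- whenever $\mu_{\theta_j}\to\mu_Q$, there are $\theta_j'\to\theta_0$ with $P_{\theta'_j}=P_{\theta_j}$.

### 2.3 O-minimal Structures

A structure on the real field is a collection of subsets of the spaces $\mathbb R^k$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. It is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals.

A function is definable if its graph is. Compositions, derivatives, infima and limits of definable families are definable (van den Dries, 1998). The globally subanalytic sets form an o-minimal structure $\mathbb R_{\rm an}$, which contains all analytic functions restricted to compact boxes. Adding the exponential function gives the o-minimal structure $\mathbb R_{\rm an,exp}$ (van den Dries and Miller, 1994).

## 3 Methodology: The Test Statistic

### 3.1 Assumptions

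**Assumption 1.** *The observations are i.i.d. from $Q$, and $K$ is bounded, continuous and characteristic.*

These conditions are also those of Key et al. We call the model *tame* if there is an o-minimal structure in which the set $\Theta$, the function $(\theta,\theta')\mapsto\langle\mu_\theta,\mu_{\theta'}\rangle$ and each function $\theta\mapsto\mu_\theta(x)$, $x\in\mathcal X$, are definable.

**Assumption 2.** *The model is tame, or it is regular at $Q$.*

The second option contains the setting of Key et al. Their smoothness condition makes $\mu_\theta$ differentiable, with derivative $D$ say, and their Hessian equals $2D^*D$. Compactness and identifiability give the last requirement of regularity. The first option puts no condition on the position of $Q$ in the model, and it covers the following classes.

**Proposition 1 (Tame models).** *Each of the following models is tame.*

*(a) $K$ is a Gaussian kernel or a finite sum of them, $\Theta$ is semialgebraic, and $P_\theta$ is the law of $F_\theta(U)$ with $U\sim\mathcal N(0,I_q)$. Here a fixed number of systems of strict or weak affine inequalities partition $\mathbb R^q$, the map $F_\theta$ is affine on each part, and all coefficients are semialgebraic in $\theta$. Finite mixtures of such models are also tame.*

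*(b) $\mathcal X$ is a compact box, $P_\theta$ is the law of $F_\theta(U)$ with $U$ uniform on $[0,1]^q$, and both $K$ and $(\theta,u)\mapsto F_\theta(u)$ are globally subanalytic.*

*(c) $\Theta$ is compact and semialgebraic, and $\theta\mapsto\mu_\theta$ extends to a real-analytic map from a neighbourhood of $\Theta$ into $\mathcal H$.*

Class (a) contains every feedforward ReLU generator of fixed architecture with unbounded weights, the parts being the activation patterns. It also contains Gaussian mixtures with unrestricted weights, means and covariances. Class (b) allows Gaussian, Laplace and inverse multiquadric kernels, and discontinuous simulators.

### 3.2 Behaviour of the Test Statistic Under $H_0^C$

Call $u\in\mathcal H$ a *limiting direction* if it is a weak limit of unit vectors
$$\frac{\mu_{\theta_j}-\mu_Q}{\|\mu_{\theta_j}-\mu_Q\|},\qquad 0<\|\mu_{\theta_j}-\mu_Q\|\to0 .$$
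Let $B$ be the closed convex hull of $0$ and the limiting directions, and define
$$h(z)=\max_{u\in B}\langle z,u\rangle,\qquad \rho(z)=\sqrt{\|z\|^2-h(z)^2},\qquad C=\{z:\rho(z)=0\}.\tag{1}$$
Lemma 11 shows that $\rho(z)$ is the limiting distance from $z$ to the model magnified about $\mu_Q$. Hence $C$ is the *tangent cone* of the model at $Q$. It need not be convex. Since weak limits can have norm below one, we do not assume that $\rho$ is the distance to $C$.

**Theorem 2 (Convergence under the null hypothesis).** *Under $H_0^C$ and Assumptions 1 and 2,*
$$\Delta_n\overset{\mathcal D}{\to}\Gamma:=\|G\|^2-\Big(\max_{u\in B}\langle G,u\rangle\Big)^2 .$$
*If $Q$ is not concentrated on $p+1$ points, the distribution function of $\Gamma$ is continuous.*

We call the model *flat at $Q$* if $\rho=\mathrm{dist}(\cdot,L)$ for a closed linear subspace $L$. In that case $\Gamma=\sum_i\lambda_iZ_i^2$, where the $Z_i$ are independent standard normal variables and the $\lambda_i$ are the eigenvalues of the covariance of $\Pi_{L^\perp}G$. Here and below, $\Pi$ denotes projection. Regular models are flat, so Theorem 2 contains the null limit of Key et al.

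No finite or infinite order of differentiability can take the place of tameness.

**Proposition 3.** *There is a model with $\mathcal C^\infty$ densities that satisfies every assumption of Key et al. except positive definiteness of the Hessian, and for which $\Delta_n$ has no limit in distribution.*

## 4 Methodology: Implementation via Bootstraps

We study the following procedure. The choice $m=n$ is the parametric bootstrap of Key et al.

> **Algorithm 1: Parametric bootstrap with resample size $m$**
>
> 1. Compute $\hat\theta_n$ and $\Delta_n$.
> 2. Draw $m$ independent points from $P_{\hat\theta_n}$, with empirical measure $Q_m^\star$.
> 3. Set $\Delta_m^\star=\inf_\theta m\,\mathrm{MMD}^2(P_\theta,Q_m^\star)$.
> 4. Reject $H_0^C$ if $\Delta_n>c_\alpha$, the $(1-\alpha)$-quantile of $\Delta_m^\star$ given the data.

In practice, $c_\alpha$ is approximated by repeating steps 2 and 3. The bootstrap is *consistent at $Q$* if the conditional law of $\Delta_m^\star$ converges weakly, in probability, to the law of $\Gamma$.

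**Assumption 3.** *If $\mu_{\theta_j}\to\mu_Q$, then $P_{\theta_j}\to Q$ weakly.*

This holds for every model when $K$ is a Gaussian, Matérn or inverse multiquadric kernel (Simon-Gabriel et al., 2023). Under Assumption 1 it also holds whenever $\Theta$ is compact and $\theta\mapsto P_\theta$ is weakly continuous, as in Key et al.

### 4.1 The Parametric Bootstrap

Let
$$V=\overline{\mathrm{span}}\,\big(C\cap A(E)\big)\tag{2}$$
be the space generated by the tangent directions that have finite Fisher information.

**Assumption 4.** *Every limiting direction lies in $V$. Equivalently, $B\subseteq V$.*

This assumption is used only for necessity. It allows individual directions to have infinite information, and we verify it for three families in Section 5.

**Theorem 4 (Parametric bootstrap under the null).** *Let $m=n$, and suppose that $H_0^C$ and Assumptions 1–3 hold. If the model is flat at $Q$, the bootstrap is consistent at $Q$. If Assumption 4 also holds, the following are equivalent:*

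*(i) the bootstrap is consistent at $Q$;*

*(ii) the tangent cone $C$ is a linear space;*

*(iii) the model is flat at $Q$.*

The criterion depends only on the set of distributions. A redundant parameter or a singular Hessian is harmless if that set is flat. Conversely, under Assumption 4, no choice of kernel or approximate minimiser makes the bootstrap consistent at a non-linear cone.

In the limit, the bootstrap samples from the law of $\rho(y+G)$, where $y$ is the rescaled estimation error. Consistency therefore forces this law to be the same for all $y\in C$. For a non-convex cone, moving $y$ brings some parts of the cone closer and takes others further away. The next theorem shows that these effects cannot cancel.

**Theorem 5 (Rigidity).** *Let $A:E\to\mathcal H$ be any Hilbert–Schmidt operator between separable real Hilbert spaces, and let $G$ be centred Gaussian with covariance $AA^*$. Let $B\ni0$ be a closed convex subset of the unit ball of $\mathcal H$. Define $\rho$, $C$ and $V$ by (1) and (2), and suppose that $B\subseteq V$. If $\rho(y+G)$ has the same law for all $y\in C$, then $C=V$ and $\rho=\mathrm{dist}(\cdot,V)$.*

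In particular, let $C$ be any closed cone in $\mathbb R^k$, and let $G$ be a non-degenerate centred Gaussian vector. Taking $B$ to be the closed convex hull of $\{y\in C:\|y\|\le1\}$, we find that the law of $\mathrm{dist}(y+G,C)$ is constant over $y\in C$ only if $C$ is a linear space.

The effect of inconsistency on the level can be as large as possible.

**Proposition 6.** *Let $\alpha,\varepsilon\in(0,1)$. There are a kernel and a polynomial model that satisfy every assumption of Key et al. except positive definiteness of the Hessian, and for which the test with $m=n$ has $\liminf_n\mathbb P(\Delta_n>c_\alpha)\ge1-\varepsilon$ under $H_0^C$.*

### 4.2 The $m$-out-of-$n$ Parametric Bootstrap

Reducing the resample size is a classical remedy for bootstrap failure (Dümbgen, 1993; Bickel et al., 1997; Andrews, 2000). It gives an exact level when the statistic has a continuous limit law, which Theorem 2 supplies.

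**Theorem 7 (Exact level and power).** *Let $m\to\infty$ with $m/n\to0$, and let Assumption 1 hold.*

*(a) Under $H_0^C$ and Assumptions 2 and 3, the bootstrap is consistent at $Q$. If $Q$ is not concentrated on $p+1$ points, then $\mathbb P(\Delta_n>c_\alpha)\to\alpha$ for every $\alpha\in(0,1)$. In that case, under $Q$ and all contiguous alternatives, the test agrees with probability tending to one with the oracle test that knows the law of $\Gamma$.*

*(b) For any model and any $Q$, let $\delta=\inf_\theta\mathrm{MMD}(P_\theta,Q)$. If $n\delta^2>\kappa/\alpha$, then*
$$\mathbb P(\Delta_n\le c_\alpha)\le\frac{\kappa}{(\sqrt n\,\delta-\sqrt{\kappa/\alpha})^2}.$$

At regular points, the smaller resample therefore loses no asymptotic local power. It also reduces the cost of each MMD evaluation inside the bootstrap from $O(n^2)$ to $O(m^2)$.

## 5 Examples

Assumption 1 is in force throughout this section. Assumptions 2 and 3 hold in all three examples, so Theorems 2 and 7 apply to each.

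### 5.1 Analytic Models

**Corollary 8.** *Let $\Theta$ be compact and semialgebraic, and let $H_0^C$ hold. Suppose that $P_\theta\ll Q$ for all $\theta$, and that $\theta\mapsto dP_\theta/dQ$ extends to a real-analytic map from a neighbourhood of $\Theta$ into $L^2(Q)$. Then the bootstrap with $m=n$ is consistent at $Q$ if and only if $C$ is a linear space.*

This covers Gaussian location mixtures with bounded means. It also covers polynomial models on a finite set, such as latent class models, at any $Q$ of full support.

### 5.2 Gaussian Mixture Models

**Corollary 9.** *Let $K$ be Gaussian, and consider all mixtures of at most $k$ non-degenerate Gaussian distributions on $\mathbb R^d$. The bootstrap with $m=n$ is consistent at a member $Q$ of this model if and only if $Q$ has exactly $k$ distinct components of positive weight.*

### 5.3 ReLU Generative Models

**Corollary 10.** *Let $K$ be Gaussian, let $k\ge2$, and let $P_\theta$ be the law of $c+\sum_{j=1}^ka_j(w_jU+b_j)_+$, where $U\sim\mathcal N(0,1)$ and all parameters are free. The bootstrap with $m=n$ is inconsistent at the null distribution $Q=\mathcal N(0,1)$.*

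## 6 Limitations

As in Key et al., the level guarantees hold for each fixed $Q$, and we do not claim uniformity over the null. They also concern the exact MMD and its global infimum. They extend to numerical approximations whose error in $\sqrt{\Delta_n}$ and $\sqrt{\Delta_m^\star}$ is $o_p(1)$. We do not address the choice of $m$ in finite samples.

Theorem 4 characterises consistency of the whole bootstrap distribution. At a non-flat point, it does not determine the error in the level at a particular $\alpha$.

Assumption 4 cannot simply be dropped. Take $\mathcal X=\{1,2,3\}$, $K(x,x')=\mathbf 1\{x=x'\}$, $P_\theta=(\frac{1-\theta}2,\frac{1-\theta}2,\theta)$ for $\theta\in[0,1]$, and $Q=P_0$. The cone is a half-line orthogonal to $G_n$. The exact minimiser is therefore always $0$, and the bootstrap is exact.

## 7 Connections with Existing Tests

### 7.1 Likelihood-ratio Tests

Limits given by the distance to a cone go back to Chernoff (1954). Drton (2009) showed that they exist for all semialgebraic hypotheses within a regular finite-dimensional model, and Watanabe (2009) developed likelihood asymptotics for analytic singular models. Theorem 2 follows Drton in using tame geometry. Our model lies in an infinite-dimensional space, so we apply o-minimality to its distance function.

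Drton and Williams (2011) showed that bootstrap likelihood-ratio tests are anticonservative for boundary problems given by convex cones, and that other geometries can give errors of either sign. Proposition 6 exploits the first effect. Tuvaandorj (2026) characterises consistency by invariance of the limit law under the shifts that the fitted null can produce, an idea that also appears in Beran (1997). Our proof of Theorem 4 begins with a reduction of this kind. The new step is Theorem 5.

### 7.2 Tests Based on Directionally Differentiable Functionals

Lemma 11 says that the distance to a tame model is Hadamard directionally differentiable at each point of the model, with derivative $\rho$. For Gaussian limits, Fang and Santos (2019) show that the standard bootstrap of such a functional is consistent only if the derivative is linear on the support. That criterion does not decide our question. The parametric bootstrap resamples within the model, and it is consistent at regular points even though $\rho$ is not linear there.

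## 8 Conclusion

The minimum MMD statistic has a null limit at every point of a tame model, and the $m$-out-of-$n$ parametric bootstrap estimates it consistently. Under a finite-information condition, the ordinary parametric bootstrap does so exactly at the flat points. A corresponding theory for the kernel Stein discrepancy, whose kernel depends on $\theta$, is a natural next step.

## Appendix A. Theoretical Results

### A.1 Definitions

Under $H_0^C$, put
$$M_t=\{t(\mu_\theta-\mu_Q):\theta\in\Theta\},\qquad d_t=\mathrm{dist}(\cdot,M_t),\qquad y_n=\sqrt n(\mu_{\hat\theta_n}-\mu_Q).$$
Each $d_t$ is 1-Lipschitz and vanishes at $0$. Moreover,
$$\sqrt{\Delta_n}=d_{\sqrt n}(G_n),\qquad \|G_n-y_n\|\le d_{\sqrt n}(G_n)+o_p(1).\tag{3}$$
In particular, $\|y_n\|=O_p(1)$.

We write $J_m(\theta)$ for the law of $\sqrt{\Delta_m}$ under $P_\theta$, and $\Lambda(y)$ for the law of $\rho(y+G)$. Let $\beta$ be the bounded Lipschitz metric. Consistency then means that $\beta(J_m(\hat\theta_n),\Lambda(0))=o_p(1)$.

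### A.2 Preliminary Results

We use the following published results.

**(R1)** In an o-minimal structure, a bounded definable function on $(0,\infty)$ has a limit at infinity. Definable maps do not increase dimension. A non-empty definable set $T$ satisfies $\dim(\overline T\setminus T)<\dim T$. Definable subsets of $\mathbb R^k$ of dimension below $k$ are Lebesgue null (van den Dries, 1998, Chapters 3 and 4).

**(R2)** The structure $\mathbb R_{\rm an,exp}$ has an o-minimal expansion, its Pfaffian closure, with the following property. A smooth function on a connected open definable set is definable whenever its gradient is (Speissegger, 1999).

**(R3)** If $f$ is bounded and globally subanalytic, then $\theta\mapsto\int_{[0,1]^q}f(\theta,u)\,du$ is definable in $\mathbb R_{\rm an,exp}$ (Comte et al., 2000).

**(R4)** Write $G=\sum_jW(f_j)Af_j$, where $W$ is an isonormal process on $E$ and $(f_j)$ is an orthonormal basis. For bounded measurable $\varphi$ and $s\in E$, the Cameron–Martin formula states that
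$$\mathbb E\varphi(G+As)=\mathbb E\big[\varphi(G)e^{W(s)-\|s\|^2/2}\big].$$
As $\epsilon\to0$, the variables $\epsilon G$ satisfy the large deviation principle with speed $\epsilon^{-2}$ and rate $I(z)=\inf\{\|g\|^2/2:Ag=z\}$ (Bogachev, 1998, Sections 2.4 and 4.9).

**(R5)** A real Lipschitz function on a separable Hilbert space is Gateaux differentiable almost everywhere with respect to every non-degenerate Gaussian measure (Phelps, 1978).

### A.3 Auxiliary Results

The following lemmas are proved in Section A.5.

**Lemma 11.** *Under $H_0^C$ and Assumptions 1 and 2, $d_t\to\rho$ uniformly on compact sets as $t\to\infty$. In particular, $\rho$ is 1-Lipschitz. If the model is regular at $Q$, then $\rho=\mathrm{dist}(\cdot,L)$ with $\dim L=p$.*

**Lemma 12.** *Under $H_0^C$ and Assumptions 1–3, let $m\to\infty$ and let $(\xi_n)$ be a tight sequence of random elements of $\mathcal H$. Then*
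$$\beta\big(J_m(\hat\theta_n),\Lambda(\xi_n)\big)\le\big\|\sqrt{m/n}\,y_n-\xi_n\big\|+o_p(1).$$

**Lemma 13.** *Under $H_0^C$ and Assumptions 1 and 2, if $C$ is convex and $\rho=\mathrm{dist}(\cdot,C)$, then $y_n-\Pi_CG_n=o_p(1)$.*

**Lemma 14.** *In the notation of Theorem 5, $B\subseteq V$ implies $C\subseteq V$. If also $V\subseteq C$, then $\rho=\mathrm{dist}(\cdot,V)$.*

**Lemma 15.** *In the notation of Theorem 5, suppose that $\sigma:=\max_{\|g\|\le1}\rho(Ag)>0$. Let $y\in\mathcal H$ be such that $\rho(ty+G)$ has the law of $\rho(G)$ for all $t>0$. Then*
$$\rho(y+Ag)\le\sigma\|g\|\qquad\text{for all }g\in E.\tag{4}$$
*If $y\in A(E)$, then (4) also holds with $ty$ in place of $y$, for every real $t$.*

**Lemma 16.** *The probability that a Gaussian vector satisfies a given pattern of strict and weak affine inequalities is definable in the structure of (R2), jointly in the mean, the covariance and the coefficients.*

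### A.4 Proofs of Main Results

**Proof of Proposition 1.** (a) It suffices to treat one Gaussian kernel. Put $Z=(U,U')\sim\mathcal N(0,I_{2q})$. Then $\langle\mu_\theta,\mu_{\theta'}\rangle$ is a fixed finite sum of terms
$$\mathbb E\big[e^{-\|TZ+b\|^2/2}\mathbf 1\{Z\in\mathcal P\}\big],$$
where $T$, $b$ and the inequalities defining $\mathcal P$ are semialgebraic in $(\theta,\theta')$. Let $R=I+T^\top T$. Completing the square, such a term equals
$$(\det R)^{-1/2}\,e^{(b^\top TR^{-1}T^\top b-\|b\|^2)/2}\ \mathcal N(-R^{-1}T^\top b,R^{-1})(\mathcal P),$$
which is definable by Lemma 16. The same calculation applies to $\mu_\theta(x)$. Mixtures follow by bilinearity.

(b) Both functions are integrals of the form in (R3).

(c) Both functions are analytic near a compact semialgebraic domain, so they are definable in $\mathbb R_{\rm an}$. ∎

**Proof of Theorem 2.** The sequence $G_n$ is tight. Hence (3) and Lemma 11 give $\sqrt{\Delta_n}=\rho(G_n)+o_p(1)$, which proves the convergence. It remains to exclude atoms.

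Let $c>0$, and restrict $\rho$ to $\mathcal H_0$. Take an orthonormal basis of $\mathcal H_0$ consisting of eigenvectors of $AA^*$. The coordinates of $G$ in this basis are independent and have densities. On a coordinate line, the points where $\rho=c$ and the derivative along the line exists and is non-zero are isolated in the level set, so they are countable. By Fubini's theorem and (R5), the Gateaux derivative of $\rho$ therefore vanishes at almost every point of $\{\rho=c\}$. By homogeneity, however, the derivative at such a point $z$ in the direction $z$ is $c$. Thus $\mathbb P(\rho(G)=c)=0$.

Now consider $c=0$. The condition on $Q$ gives $\dim\mathcal H_0=\dim E\ge p+1$. In the regular case, it follows that $G\notin L$ almost surely.

In the tame case, injectivity of $A$ shows that the functions $A^*K(x,\cdot)$ span a dense subspace of $E$. We can therefore choose $x_1,\dots,x_{p+1}$ so that $\pi G$ has a density, where $\pi z=(z(x_1),\dots,z(x_{p+1}))$. The set $\pi M_1$ is definable, of dimension at most $p$. Hence
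$$T=\{(v,r):r>0,\ rv\in\pi M_1\}$$
has dimension at most $p+1$. If $\rho(z)=0$, then $(\pi z,0)\in\overline T\setminus T$ by Lemma 11. By (R1), this confines $\pi z$ to a Lebesgue null subset of $\mathbb R^{p+1}$. Thus $\mathbb P(\rho(G)=0)=0$. ∎

**Proof of Proposition 3.** Take $\mathcal X=\{1,2,3\}$ and $K(x,x')=\mathbf 1\{x=x'\}$, so that embeddings are probability vectors. Let $Q=(\frac12,\frac14,\frac14)$. The covariance of $G$ has eigenvectors $a=(0,1,-1)/\sqrt2$ and $b=(2,-1,-1)/\sqrt6$, with eigenvalues $1/4$ and $3/8$. Set $P_0=Q$ and
$$P_\theta=Q+\mathrm{sgn}(\theta)\,e^{-1/\theta^2}\big(\cos(1/|\theta|)\,a+\sin(1/|\theta|)\,b\big),\qquad0<|\theta|\le\tfrac12 .$$
This family is $\mathcal C^\infty$ and identifiable.

For $0<r\le te^{-4}$, the points of $M_t$ of norm $r$ are $\pm r(a\cos\omega+b\sin\omega)$, with $\omega=\sqrt{\log(t/r)}$. Fix $\omega_0$, and take $t=\sqrt{n_j}$ with $n_j=\lceil\exp(2(\omega_0+2\pi j)^2)\rceil$. Then $\omega-2\pi j\to\omega_0$, locally uniformly in $r>0$. So $d_t$ converges to the distance to the line at angle $\omega_0$. The choices $\omega_0=0$ and $\omega_0=\pi/2$ give the two subsequential limits $\frac38\chi_1^2$ and $\frac14\chi^2_1$. ∎

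**Proof of Theorem 4.** Suppose that the model is flat, so that $C=L$. Apply Lemmas 12 and 13 with $\xi_n=\Pi_LG_n$. Since $\Lambda(y)=\Lambda(0)$ for $y\in L$, the bootstrap is consistent. Thus (iii) implies (i) and (ii).

Now let Assumption 4 hold. If the closed set $C$ is linear, then $V\subseteq C$, and Lemma 14 gives (iii).

Finally, assume (i), and fix $y\in C$ and $\epsilon>0$. By Lemma 14, $y\in V\subseteq\mathcal H_0$. The probability of the event $\{\|G_n-y\|<\epsilon\}$ therefore has a positive lower limit. On this event, (3) gives
$$\|y_n-y\|\le\epsilon+d_{\sqrt n}(G_n)+o_p(1)\le2\epsilon+d_{\sqrt n}(y)+o_p(1)=2\epsilon+o_p(1).$$
Lemma 12 with $\xi_n=y$, together with (i), yields $\beta(\Lambda(y),\Lambda(0))\le2\epsilon$. Hence $\Lambda(y)=\Lambda(0)$ for all $y\in C$, and Theorem 5 gives (iii). ∎

**Proof of Theorem 5.** Let $S=\{s\in E:As\in C\}$, so that $V$ is the closed span of $A(S)$. Let $\sigma=\max_{\|g\|\le1}\rho(Ag)$. The maximum is attained because $A$ is compact. Suppose first that $\sigma>0$, and let $e$ be a maximiser, so that $\|e\|=1$. We show that the direction $e$ can be removed from $E$ without affecting the hypotheses.

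*Step 1: $e$ is orthogonal to $S$.* For $s\in S$ and real $t$, Lemma 15 gives
$$\sigma=\rho\big(tAs+A(e-ts)\big)\le\sigma\|e-ts\|.$$
So $\|e-ts\|$ is smallest at $t=0$, which means that $\langle e,s\rangle=0$.

*Step 2: a normal vector.* Put $c=h(Ae)$. For $g\in E$ and $t\ge0$, the definition of $\sigma$ and the sublinearity of $h\ge 0$ give
$$\|A(e+tg)\|^2-\sigma^2\|e+tg\|^2\le h(Ae+tAg)^2\le\big(c+t\,h(Ag)\big)^2,$$
with equality at $t=0$. Differentiating the outer expressions at $t=0$, we obtain
$$\langle A^*Ae-\sigma^2e,\,g\rangle\le c\,h(Ag)=\max_{u\in B}\langle cA^*u,g\rangle .$$
The set $cA^*B$ is convex and weakly compact. By the separation theorem, $A^*Ae-\sigma^2e=cA^*u$ for some $u\in B$. Set $w=cu\in V$ and $\nu=Ae-w$. Then
$$A^*\nu=\sigma^2e .$$
Thus $\nu$ is orthogonal to $A(e^\perp)$, and hence to $V$ by Step 1. In particular, $\|\nu\|^2=\langle\nu,Ae\rangle=\sigma^2$. Since $B\subseteq V$, adding a multiple of $\nu$ does not change $h$. Therefore
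$$\rho(z+t\nu)^2=\rho(z)^2+\sigma^2t^2\qquad\text{for all }z\perp\nu,\ t\in\mathbb R.\tag{5}$$

*Step 3: $C$ is invariant under translation along $w$.* Let $y\in C$ and $t\in\mathbb R$. By Lemma 14, $y+tw\in V$. Then (5) and (4) give
$$\rho(y+tw)^2+\sigma^2t^2=\rho(y+tAe)^2\le\sigma^2t^2 .$$
Hence $y+tw\in C$.

*Step 4: removing $e$.* Let $A'$ be the restriction of $A$ to $e^\perp$. Write $G=ZAe+G'$, where $Z$ is standard normal and $G'$ is an independent centred Gaussian element with covariance $A'A'^*$. By Step 2, $G'\perp\nu$ almost surely. So, for $y\in C$, (5) gives
$$\rho(y+G)^2=\sigma^2Z^2+\rho(y+Zw+G')^2 .$$
Fix $\tau>0$ and let $\ell(y)=\mathbb E\exp(-\tau\rho(y+G')^2)$. By Step 3, the hypothesis applies at $y+tw$ for every real $t$. Thus
$$\mathbb Ee^{-\tau\rho(G)^2}=\frac1{\sqrt{2\pi}}\int e^{-(1+2\tau\sigma^2)r^2/2}\,\ell\big(y+(t+r)w\big)\,dr\qquad\text{for all }t .$$
Convolution with a Gaussian density is injective on bounded continuous functions. It follows that
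$$\ell(y)=(1+2\tau\sigma^2)^{1/2}\,\mathbb Ee^{-\tau\rho(G)^2},$$
which does not depend on $y$. By uniqueness of Laplace transforms, $\rho(y+G')$ has the same law for all $y\in C$. Since $S\subseteq e^\perp$, the operator $A'$ satisfies the hypotheses of the theorem with the same $B$, $C$, $S$ and $V$.

*Step 5: iteration.* Repeating Steps 1–4 gives subspaces $E=E_1\supset E_2\supset\cdots$, all containing $S$, and numbers
$$\sigma_j=\max\{\rho(Ag):g\in E_j,\ \|g\|\le1\}.$$
We stop if some $\sigma_j=0$. Otherwise, the successive maximisers $e_j$ are orthonormal, and $\sigma_j\le\|Ae_j\|\to0$ by compactness of $A$. In both cases, every $s\in\mathrm{span}\,S$ satisfies $\rho(As)\le\inf_j\sigma_j\|s\|=0$. Since $C$ is closed, $V\subseteq C$. Lemma 14 completes the proof. ∎

**Proof of Proposition 6.** Let $Q$ be uniform on $\mathcal X=\{1,\dots,2N+1\}$, and let $K(x,x')=\mathbf 1\{x=x'\}$. Let $a_1,b_1,\dots,a_N,b_N$ be an orthonormal basis of the zero-sum vectors. For a sufficiently small $\eta>0$,
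$$P_\theta=Q+\eta\sum_{j=1}^N(\theta_j^2a_j+\theta_j^3b_j),\qquad\theta\in[-1,1]^N,$$
is an identifiable polynomial model with $Q=P_0$. Under magnification, each cusp $(\theta_j^2,\theta_j^3)$ converges to a half-line. So $\rho$ is the distance to the orthant $C$ generated by $a_1,\dots,a_N$.

The coordinates of $\sqrt{2N+1}\,G$ along $a_j$ and $b_j$ are independent standard normal variables $Z_j$ and $Y_j$. By Lemmas 12 and 13, $(2N+1)\Delta_n$ and the conditional law of $(2N+1)\Delta_n^\star$ converge jointly to $R$ and the conditional law of $R^\star$ given $Z$, where
$$R=\sum_j\big[(Z_j)_-^2+Y_j^2\big],\qquad R^\star=\sum_j\big[((Z_j)_++Z_j')_-^2+Y_j'^2\big].$$
Primes denote independent copies. The conditional law of $R^\star$ has no atoms. So, for any $t$, the portmanteau theorem and Markov's inequality give
$$\liminf_n\mathbb P(\Delta_n>c_\alpha)\ge\mathbb P\big(R>tN,\ \mathbb P(R^\star>tN\mid Z)<\alpha\big)\ge\mathbb P(R>tN)-\frac{\mathbb P(R^\star>tN)}\alpha .$$
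As $N\to\infty$, we have $R/N\to3/2$ and $R^\star/N\to1+\gamma$ in probability, where $\gamma=\mathbb E((Z_1)_++Z_1')_-^2<1/2$. Choose $t\in(1+\gamma,3/2)$ and take $N$ large. ∎

**Proof of Theorem 7.** (a) Since $\sqrt{m/n}\,y_n=o_p(1)$, Lemma 12 with $\xi_n=0$ gives consistency. Let $F$ and $F^\star$ be the distribution functions of $\Gamma$ and of $\Delta_m^\star$ given the data. When $F$ is continuous, Pólya's theorem gives $\sup|F^\star-F|=o_p(1)$. Moreover,
$$\{F^\star(\Delta_n-)>1-\alpha\}\subseteq\{\Delta_n>c_\alpha\}\subseteq\{F^\star(\Delta_n)\ge1-\alpha\},$$
and $F(\Delta_n)$ is asymptotically uniform by Theorem 2. So the rejection event differs from the oracle event $\{F(\Delta_n)>1-\alpha\}$ with probability tending to zero, and its probability tends to $\alpha$. The first of these statements is preserved under contiguity.

(b) We have $\Delta_m^\star\le m\|\mu_{Q_m^\star}-\mu_{\hat\theta_n}\|^2$, which has conditional mean at most $\kappa$. Hence $c_\alpha\le\kappa/\alpha$. Also, $\sqrt{\Delta_n}\ge\sqrt n\,\delta-\|G_n\|$ and $\mathbb E\|G_n\|^2\le\kappa$. Markov's inequality gives the bound. ∎

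**Proof of Corollary 8.** Put $f(\theta)=dP_\theta/dQ-1$, so that $\mu_\theta-\mu_Q=Af(\theta)$. Assumption 2 follows from Proposition 1(c), and Assumption 3 from compactness and continuity.

For Assumption 4, we claim that $s_j=f(\theta_j)/\|f(\theta_j)\|$ has a norm-convergent subsequence whenever $f(\theta_j)\ne0$ for all $j$. Given the claim and the injectivity of $A$, every limiting direction is a unit vector of the form $As/\|As\|$. Unit vectors of $B$ lie in $C$ by (1). So Assumption 4 holds and Theorem 4 applies.

To prove the claim, we may assume that $\theta_j\to\theta_*$. Extend $f$ holomorphically to a neighbourhood of a closed polydisc $\overline{\mathbb D}$ about $\theta_*$, and discard the $\theta_j$ outside $\mathbb D$. Let $\mathcal I$ be the ideal of holomorphic germs at $\theta_*$ generated by the functions $\langle a,f\rangle$, $a\in L^2(Q)$. By Krull's intersection theorem, $\mathcal I=\bigcap_k(\mathcal I+\mathfrak m^k)$, where $\mathfrak m$ is the maximal ideal. Membership of $\mathcal I+\mathfrak m^k$ is a linear condition on finitely many Taylor coefficients. Hence the bounded holomorphic functions on $\mathbb D$ with germ in $\mathcal I$ form a Banach space under the supremum norm.

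Each $\varphi$ in this space satisfies $|\varphi|=O(\|f\|)$ near $\theta_*$. So the functionals $\varphi\mapsto\varphi(\theta_j)/\|f(\theta_j)\|$ are pointwise bounded. By the uniform boundedness principle, there is a constant $c$ such that
$$|\langle a,s_j\rangle|\le c\sup_{\mathbb D}|\langle a,f\rangle|\qquad\text{for all }a\text{ and }j .$$
Let $R_k$ be the projection that removes the first $k$ vectors of an orthonormal basis of $L^2(Q)$. Then $\sup_j\|R_ks_j\|\le c\sup_{\mathbb D}\|R_kf\|$. The right side tends to zero as $k\to\infty$, because $f(\overline{\mathbb D})$ is compact. This proves the claim. ∎

**Proof of Corollaries 9 and 10.** Both models are tame by Proposition 1(a), and in both cases $Q$ has full support. An element of $\mathcal H_0^\perp=\ker A^*$ is $Q$-almost surely constant, so it is constant by continuity. It is therefore orthogonal to every $\mu_\theta-\mu_Q$, which shows that $B\subseteq\mathcal H_0$.

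Suppose that $S=\{s:As\in C\}$ has dense span in $E$. Then $V=\mathcal H_0$ and Assumption 4 holds. By Theorem 4, consistency would force $C=\mathcal H_0$, and so $\Gamma=0$ almost surely. This contradicts Theorem 2. To prove inconsistency, it is thus enough to show that any $g\in E$ orthogonal to $S$ vanishes.

*Mixtures with fewer than $k$ components.* Let $R_a=\mathcal N(a,\tau^2I)$. For a sufficiently small fixed $\tau$, the function $s_a=dR_a/dQ-1$ lies in $E$ for every $a$. The path $(1-t)Q+tR_a$ lies in the model, so $s_a\in S$. Hence $\int g\,dR_a=0$ for all $a$. Completeness of the Gaussian location family gives $g=0$.

*The ReLU generator.* The model contains the generators
$$b+(1+t)(u-b)_+-(b-u)_+=u+t(u-b)_+ .$$
The map $x\mapsto K(x,\cdot)$ has a bounded continuous derivative in $\mathcal H$, so the embedded path is differentiable at $t=0$. Let $v_b\in C$ be its derivative. Gaussian integration by parts gives, for $f\in\mathcal H$,
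$$\langle f,v_b\rangle=\mathbb E[f'(U)(U-b)_+]=\mathbb E[f(U)s_b(U)],\qquad s_b(u)=u(u-b)_+-\mathbf 1\{u>b\}.$$
As $s_b\in E$, we have $v_b=As_b$ and $s_b\in S$.

Let $\phi$ be the standard normal density. Differentiating $\int gs_b\phi=0$ in $b$ gives, for almost every $b$,
$$g(b)\phi(b)=\psi(b):=\int_b^\infty ug(u)\phi(u)\,du .$$
Thus $\psi'(b)=-b\psi(b)$, and $\psi$ is a multiple of $\phi$. So $g$ is constant, and it vanishes because it has mean zero.

*Mixtures with exactly $k$ components.* We check that the model is regular at $Q$, and hence flat. Suppose that $\mu_{\theta_j}\to\mu_Q$, so that $P_{\theta_j}\to Q$ weakly. Along a further subsequence of any subsequence, the weights converge. The components with positive limiting weight are then tight, so we may assume that they converge to Gaussian laws. These laws are non-degenerate because $Q$ has a density. Identifiability of Gaussian mixtures (Yakowitz and Spragins, 1968) shows that $\theta_j\to\theta_0$ after relabelling.

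A directional derivative of the density at $\theta_0$ has the form $\sum_ir_i\phi_i$, where the $\phi_i$ are the distinct component densities and the $r_i$ are polynomials. The $r_i$ all vanish only for the zero direction. Comparing growth along generic lines shows that the sum vanishes only if every $r_i$ does. Since $K$ is characteristic, the derivative of $\mu_\theta$ is injective. ∎

### A.5 Proofs of Auxiliary Results

**Proof of Lemma 11.** Suppose that the model is tame, and write $Q=P_{\theta_0}$. For a finite sum $z=\sum_ia_iK(x_i,\cdot)$,
$$d_t(z)^2=\inf_{\theta\in\Theta}\Big\{\|z\|^2-2t\sum_ia_i\big(\mu_\theta(x_i)-\mu_{\theta_0}(x_i)\big)+t^2\|\mu_\theta-\mu_{\theta_0}\|^2\Big\}.$$
This is a definable function of $t$ with values in $[0,\|z\|^2]$, so it converges by (R1). Such $z$ are dense and the $d_t$ are 1-Lipschitz. Hence $d_t$ converges everywhere to a function $d_\infty$.

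Suppose instead that the model is regular at $Q$, and let $L$ be the range of the derivative. The parameters $\theta_0+v/t$, $v\in\mathbb R^p$, show that $\limsup_td_t\le\mathrm{dist}(\cdot,L)$. Conversely, a bounded family $z_t\in M_t$ can be represented by parameters $\theta_t\to\theta_0$. Injectivity of the derivative gives $\theta_t-\theta_0=O(1/t)$, so $\mathrm{dist}(z_t,L)\to0$. Hence $d_t\to d_\infty=\mathrm{dist}(\cdot,L)$.

In both cases the convergence is uniform on compact sets, by equicontinuity. It remains to show that $d_\infty=\rho$.

Let $u$ be a limiting direction, arising from unit vectors $u_j$ and parameters $\theta_j$, and suppose that $c=\langle z,u\rangle>0$. With $t_j=c/\|\mu_{\theta_j}-\mu_Q\|\to\infty$, we have $cu_j\in M_{t_j}$. Thus
$$d_\infty(z)^2\le\lim_j\|z-cu_j\|^2=\|z\|^2-c^2 .$$
Together with $d_\infty(z)\le\|z\|$, this gives $d_\infty\le\rho$.

For the converse, choose $z_j\in M_j$ with $\|z-z_j\|\to d_\infty(z)$. If $z_j=0$ infinitely often, then $d_\infty(z)=\|z\|\ge\rho(z)$. Otherwise, since $(z_j)$ is bounded, a subsequence of $u_j=z_j/\|z_j\|$ converges weakly to a limiting direction. The inequality $\|z-z_j\|^2\ge\|z\|^2-\langle z,u_j\rangle_+^2$ then gives $d_\infty(z)\ge\rho(z)$. ∎

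**Proof of Lemma 12.** Let $G_{m,\theta}=m^{-1/2}\sum_{i\le m}(K(X_i,\cdot)-\mu_\theta)$, with the $X_i$ drawn independently from $P_\theta$. Let $\epsilon_m(\theta)$ be the bounded Lipschitz distance between the laws of $G_{m,\theta}$ and $G$.

Suppose that $m_j\to\infty$ and $\mu_{\theta_j}\to\mu_Q$. By Assumption 3 and Skorokhod's theorem, there are $X^{(j)}\sim P_{\theta_j}$ converging almost surely to some $X\sim Q=P_{\theta_0}$. Using independent copies of this coupling,
$$\mathbb E\|G_{m_j,\theta_j}-G_{m_j,\theta_0}\|^2\le\mathbb E\|K(X^{(j)},\cdot)-K(X,\cdot)\|^2\to0 .$$
Hence $\epsilon_{m_j}(\theta_j)\to0$. Since $\mu_{\hat\theta_n}\to\mu_Q$ in probability, it follows that $\epsilon_m(\hat\theta_n)=o_p(1)$.

Now $J_m(\theta)$ is the law of $d_{\sqrt m}(\sqrt m(\mu_\theta-\mu_Q)+G_{m,\theta})$. As $d_{\sqrt m}$ is 1-Lipschitz,
$$\beta\big(J_m(\hat\theta_n),\Lambda(\xi_n)\big)\le\epsilon_m(\hat\theta_n)+\big\|\sqrt{m/n}\,y_n-\xi_n\big\|+r_m(\xi_n),$$
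where $r_m(y)=\mathbb E|d_{\sqrt m}(y+G)-\rho(y+G)|$. The functions $r_m$ are 2-Lipschitz, and they tend to zero pointwise by dominated convergence. They therefore tend to zero uniformly on compact sets, so $r_m(\xi_n)=o_p(1)$. ∎

**Proof of Lemma 13.** Let $r=G_n-\Pi_CG_n$ and $v=G_n-y_n$. By (3) and Lemma 11, $\|v\|\le\|r\|+o_p(1)$. By convexity, $\mathrm{dist}(G_n+r,C)=2\|r\|$. Since $G_n+r$ is tight and $y_n\in M_{\sqrt n}$,
$$\|v+r\|\ge d_{\sqrt n}(G_n+r)=2\|r\|+o_p(1).$$
Therefore $\|y_n-\Pi_CG_n\|^2=\|v-r\|^2=2\|v\|^2+2\|r\|^2-\|v+r\|^2=o_p(1)$. ∎

**Proof of Lemma 14.** If $B\subseteq V$, then $h(z)\le\|\Pi_Vz\|$. For $z\in C$ we have $h(z)=\|z\|$, so $z\in V$. A unit vector $z\in C$ satisfies $\langle z,u\rangle=1$ for some $u\in B$, which forces $z=u\in B$. So if $V\subseteq C$, then $B$ is the unit ball of $V$, and $h(z)=\|\Pi_Vz\|$. ∎

**Proof of Lemma 15.** The function $\rho$ is continuous and positively homogeneous. Hence $\rho(y+\epsilon G)=\epsilon\rho(y/\epsilon+G)$ has the law of $\rho(\epsilon G)$.

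Let $0<r<\rho(y+Ag)$. The open set $\{z:\rho(y+z)>r\}$ contains $Ag$. On the closed set $\{\rho\ge r\}$, the rate function satisfies $I\ge r^2/(2\sigma^2)$. By (R4),
$$-\frac{\|g\|^2}2\le\liminf_{\epsilon\to0}\epsilon^2\log\mathbb P\big(\rho(y+\epsilon G)>r\big)\le\limsup_{\epsilon\to0}\epsilon^2\log\mathbb P\big(\rho(\epsilon G)\ge r\big)\le-\frac{r^2}{2\sigma^2}.$$
Thus $r\le\sigma\|g\|$, which proves (4).

If $y=As$, then for every bounded measurable $\varphi$,
$$\mathbb E\varphi(\rho(ty+G))=\mathbb E\big[\varphi(\rho(G))\,e^{tW(s)-t^2\|s\|^2/2}\big].$$
The right side is an entire function of $t$. It is constant for $t>0$, and hence for all $t$. So every real multiple of $y$ satisfies the hypothesis of the lemma. ∎

**Proof of Lemma 16.** One-dimensional Gaussian integrals were treated in the Pfaffian closure by Kaiser and Ruppert (2017). For polyhedra we use the identities of Plackett (1954).

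Let $\Psi_N(a,\Sigma)=\mathbb P(Y\le a)$ for $Y\sim\mathcal N(0,\Sigma)$ in $\mathbb R^N$, with $\Sigma$ positive definite. This function is smooth on a convex open semialgebraic domain. We show that it is definable by induction on $N$, starting from $\Psi_0=1$.

By conditioning on $Y_i$, the derivative $\partial\Psi_N/\partial a_i$ is the density of $Y_i$ at $a_i$, multiplied by $\Psi_{N-1}$ evaluated at rational functions of $(a,\Sigma)$. It is therefore definable. So are
$$\frac{\partial\Psi_N}{\partial\Sigma_{ii}}=\frac12\frac{\partial^2\Psi_N}{\partial a_i^2}\qquad\text{and}\qquad\frac{\partial\Psi_N}{\partial\Sigma_{ij}}=\frac{\partial^2\Psi_N}{\partial a_i\partial a_j}\quad(i<j).$$
By (R2), $\Psi_N$ is definable.

A general system of affine inequalities in a Gaussian vector can be written as $Y_i\le a_i$ or $Y_i<a_i$, for $i\le N$. Here $Y\sim\mathcal N(0,\Sigma)$ may be degenerate, and $(a,\Sigma)$ is polynomial in the original quantities. Put $\eta_i=1$ for weak inequalities and $\eta_i=-1$ for strict ones, and let $Z$ be an independent standard normal vector. As $\delta\downarrow0$, the indicator of $\{Y+\delta^2Z\le a+\delta\eta\}$ converges to the indicator of the system. The required probability is therefore $\lim_{\delta\downarrow0}\Psi_N(a+\delta\eta,\Sigma+\delta^4I)$, which is definable. ∎
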